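\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bn}{\boldsymbol{\eta}}
\newcommand{\MSE}[1]{{\rm MSE}^\lambda_{\rm #1}}

\begin{document}

\title{\textbf{Singular ridge regression without homoscedasticity: sharp worst-case bounds for the generalization error}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, how much parameter estimation can inflate the error of a ridge regression whose $p$ covariates have joint norm at most $R$ and are otherwise arbitrary. For sample size $N$ and regularization strength $\lambda$, let $\kappa=R^2/(\lambda N)$ and suppose that $m=\min\{\kappa,N,p\}\ge16$. The worst-case ratio of the generalization error to the characteristic error has order $\kappa^2\log m$. Its worst-case ratio to the penalized characteristic error has order $\kappa\log m$, which replaces the classical leave-one-out factor $(1+\kappa)^2$. The homoscedasticity hypothesis of Grigoryeva and Ortega improves neither order, but it removes the logarithm from the amplification of the noise. The upper bounds rest on a Khintchine inequality for rank-one matrices in which the dimension is replaced by a stability parameter of the vector on which the random matrix acts.
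\end{abstract}

\section{Introduction}

Ridge regression~\cite{HK} has a well defined population coefficient $B_\lambda$ even when the covariance matrix of the covariates is singular and no linear model holds. Grigoryeva and Ortega~\cite{GO} take $B_\lambda$ as the object to be estimated. They distinguish the \emph{characteristic error}, which is the error of $B_\lambda$ itself, from the \emph{generalization} or \emph{testing error} of its estimate $\widehat B_\lambda$. Under a homoscedasticity hypothesis, they give a formula for the latter, conditional on the training covariates. We ask how far apart the two errors can be once that conditioning is removed, and how much of the answer is owed to homoscedasticity.

For covariates bounded by $R$, the relevant parameter is $\kappa=R^2/(\lambda N)$, and the difficult regime is that of weak regularization, $\kappa\gg1$. Two tools apply there without further assumptions on the design. The leave-one-out argument of Zhang~\cite{Zh} bounds the testing error by $(1+\kappa)^2$ times the penalized characteristic error, that is, the minimum of the population ridge objective. The same factor multiplies the bias in the analysis of Mourtada and Rosasco~\cite{MR}. Matrix concentration~\cite{Ru,Ol,Tr}, on which random design analyses such as~\cite{HKZ} are based, gives instead a factor of order $\kappa\log\min\{N,p\}$, which is unbounded for fixed $\kappa$. Finer results in this regime assume more about the features; see~\cite{Ch}.

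Our first contribution is the exact order of the worst case. With $m=\min\{\kappa,N,p\}\ge16$, it is as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
Worst-case ratio & Homoscedastic residuals & Arbitrary residuals\\
\midrule
testing error / characteristic error & $\kappa^2\log m$ & $\kappa^2\log m$\\
testing error / penalized characteristic error & $\kappa\log m$ & $\kappa\log m$\\
error due to training noise / noise variance & $\kappa$ \ (for $p\ge N$) & $\kappa\log m$\\
\bottomrule
\end{tabular}
\end{center}

\noindent In particular, the best factor that depends only on $\kappa$ in Zhang's inequality has order $\kappa\log\kappa$. To our knowledge, the upper bounds with $\log\kappa$ and the matching logarithmic lower bounds are new. We determine orders only. The constants are large, and for moderate $\kappa$ the leave-one-out bound remains numerically better.

The second contribution is the inequality behind the upper bounds. Rudelson's inequality~\cite{Ru,Ol} controls a Rademacher sum of rank-one matrices in all directions, at the price of the logarithm of the dimension. We show that along a data-dependent direction that reacts moderately to changes in the data, the price is only the logarithm of its sensitivity.

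There are two main sections. Section~\ref{sec:setup} fixes the setting and states this inequality. Section~\ref{sec:errors} gives the error bounds and the examples that attain them. The proofs are collected in Section~\ref{sec:app}.

\medskip

\noindent{\bf Notation and conventions:} The Euclidean norm is $|\cdot|$, the identity matrix is $\I$, and $\preceq$ is the positive semidefinite order. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Auxiliary vectors are written in plain type.

\medskip

\noindent{\bf Glossary of symbols.} The covariates $\bx$ take values in $\mathbb R^p$ and the responses $\by$ in $\mathbb R^q$. The sample size is $N\ge2$ and the regularization strength is $\lambda>0$.

\noindent $X$ and $Y$ are the matrices whose columns are the sampled covariates and responses.

\noindent $A_N:=\I-\frac1N\mathbf i_N\mathbf i_N^\top$, where $\mathbf i_N$ is the vector of ones.

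\noindent $\Sigma_\bx:={\rm Cov}(\bx,\bx)$, \ $\Sigma_{\bx\by}:={\rm Cov}(\bx,\by)$, \ $\kappa:=R^2/(\lambda N)$, \ $m:=\min\{\kappa,N,p\}$.

\section{The ridge errors and a Khintchine inequality along stable vectors}
\label{sec:setup}

\subsection{The setup}

The training sample consists of $N$ independent copies of a pair $(\bx,\by)$, and it is independent of that pair. We make one assumption.

\medskip

\noindent{\bf (H)} {\it The variables $\bx$ and $\by$ are centered, $\E|\by|^2<\infty$, and $|\bx|\le R$ almost surely.}

\medskip

\noindent As in~\cite{GO}, the ridge regression matrix and its estimator are
\[
B_\lambda:=(\Sigma_\bx+\lambda\I)^{-1}\Sigma_{\bx\by},\qquad
\widehat B_\lambda:=(XA_NX^\top+\lambda N\I)^{-1}XA_NY^\top .
\]
The characteristic, penalized characteristic, and testing errors are
\[
\MSE{char}:=\E|\by-B_\lambda^\top\bx|^2,\quad
\MSE{pen}:=\MSE{char}+\lambda\|B_\lambda\|_{\rm Frob}^2,\quad
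\MSE{testing}:=\E|\by-\widehat B_\lambda^\top\bx|^2 .
\]
The last one is the conditional testing error of~\cite[Theorem 3.3]{GO}, averaged over $X$, when training and testing samples have the same law.

Let $\bn:=\by-\E[\by\mid\bx]$ be the noise. The ridge residuals are \emph{conditionally homoscedastic} when the conditional covariance matrix of $\bn$ given $\bx$ is constant. Let $\widehat B^{\bn}_\lambda$ be the estimator computed with the sampled noises in place of the responses, and put
\[
\MSE{noise}:=\E|(\widehat B^{\bn}_\lambda)^\top\bx|^2 .
\]
By linearity, $\MSE{testing}$ is the sum of $\E|\bn|^2$, of $\MSE{noise}$, and of the testing error for the noiseless response $\E[\by\mid\bx]$.

\subsection{Rademacher sums along stable vectors}

Let $\sigma$ be uniform on $\{-1,1\}^n$. For maps $\phi,\psi:\{-1,1\}^n\to\mathbb R^p$, write $\langle\phi,\psi\rangle:=\E[\phi^\top\psi]$ and $\|\phi\|:=\langle\phi,\phi\rangle^{1/2}$. Nonnegative functions $\omega_1,\dots,\omega_n$ are \emph{weights} for $\phi$ if
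\begin{equation}\label{weights}
|\phi(\sigma')-\phi(\sigma)|\le\sum_{j:\ \sigma'_j\ne\sigma_j}\omega_j(\sigma)\qquad\text{for all }\sigma,\sigma'.
\end{equation}
Let $[\phi]$ be the least value of $(\E\sum_j\omega_j^2)^{1/2}$ over all weights. Condition~\eqref{weights} is a vector form of the Lipschitz condition associated with Talagrand's convex distance~\cite{Ta}.

Vectors $a_1,\dots,a_n\in\mathbb R^p$ form an \emph{$\ell$-system} if $\sum_ja_ja_j^\top\preceq\I$ and $|a_j|^2\le\ell$ for all $j$. For such a system and $I\subset\{1,\dots,n\}$, set
\[
W_I:=\sum_{i\in I}\sigma_ia_ia_i^\top,\qquad W:=W_{\{1,\dots,n\}} .
\]
The first result says that the vectors $W_Ia_j$ are short for the indices $j$ on which $\phi$ puts its mass.

\begin{lemma}\label{lem:local}
For every $\ell$-system with $\ell\le1$, every $I$, every $k\ge\max\{3,1/\ell\}$, and every $\phi$,
\[
\Big(\E\sum_{j=1}^n(a_j^\top\phi)^2\,|W_Ia_j|^2\Big)^{1/2}\le C\ell\sqrt{\log k}\,\Big(\|\phi\|+\frac{[\phi]}k\Big).
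\]
\end{lemma}

\begin{theorem}\label{thm:khin}
For every $\ell$-system, every $k\ge\max\{3,1/\ell\}$, and every $\phi$,
\begin{equation}\label{khin}
\|W\phi\|\le C\sqrt{\ell\log k}\,\Big(\|\phi\|+\frac{[\phi]}k\Big).
\end{equation}
\end{theorem}

\begin{remark}\normalfont
Neither $n$ nor $p$ appears in~\eqref{khin}. Every unit vector $\phi(\sigma)$ has the weights $\omega_j=2$. Taking for $\phi$ an extreme eigenvector of $W$ therefore recovers Rudelson's inequality in the form with $\log n$ given by Oliveira~\cite{Ol}, up to the constant. For the ridge estimator we will take $k$ polynomial in $\kappa$.
\end{remark}

\section{The worst case of the generalization error}
\label{sec:errors}

\subsection{The upper bound}

\begin{theorem}\label{thm:upper}
Under {\bf (H)}, for all $p,q\ge1$, $N\ge2$, and $\lambda>0$,
\begin{equation}\label{upper}
\MSE{testing}\le C(1+\kappa)\log(2+m)\Big(\MSE{char}+\min\big\{\lambda\|B_\lambda\|^2_{\rm Frob},\ \kappa\,\MSE{char}\big\}\Big).
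\end{equation}
\end{theorem}

The proof also covers the uncentered estimator $(XX^\top+\lambda N\I)^{-1}XY^\top$ studied in~\cite{Zh,MR}, and so do the examples below.

In the noiseless model $\by=B^\top\bx$ one has $\MSE{pen}\le\lambda\|B\|_{\rm Frob}^2$. For $\kappa\ge1$ the testing error is then at most $CR^2\|B\|^2_{\rm Frob}\log(2+m)/N$. Choosing $\lambda$ smaller than $R^2/N$ by a factor $\kappa$ thus costs at most $\log(2+\kappa)$ in order, where the leave-one-out bound allows a cost of $\kappa$.

\subsection{Examples that attain the bound}
\label{sec:examples}

Let $m\ge16$. After rescaling the covariates we may assume that $\lambda N=1$ and $R^2=\kappa$. Put
\[
d:=\lfloor\sqrt m/4\rfloor,\qquad \pi:=1-(2d)^{-1/(N-1)},\qquad \bs:=\be_0+\be_1+\dots+\be_d,
\]
where $\be_0,\dots,\be_d$ are coordinate vectors of $\mathbb R^p$. Let $\bx$ be an independent fair sign times the following vector:
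\begin{itemize}
\item with probability $1/N$ it is $\bs$, and with probability $1/N$ it is $\sqrt\kappa\,\be_0$;
\item in the remaining case it is $\sqrt\kappa\,\be_j$ with conditional probability $\pi$, for each $j\in\{1,\dots,d\}$, and it is zero otherwise.
\end{itemize}
Each direction $\be_j$ with $j\ge1$ is expected about $\log(2d)$ times in the sample. As in the coupon collector problem, with constant probability one of them is missed. The estimator then uses exactly that direction to fit the response observed at $\bs$. A design that combines the vector of ones with sparse covariates of high leverage was used by Va\v{s}kevi\v{c}ius and Zhivotovskiy~\cite{VZ} for a different lower bound, on constrained least squares.

We consider two scalar responses, labeled after the corresponding models in~\cite{GO}. In both, $\varepsilon$ is independent of $\bx$.

\medskip

\noindent$\blacktriangleright$ {\bf Example A. Linear model with homoscedastic normal noise.} Let $y=\be_0^\top\bx+\varepsilon$, where $\varepsilon$ is centered normal with variance at most $1/(\kappa N)$. $\blacktriangleleft$

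\medskip

\noindent$\blacktriangleright$ {\bf Example C. Multiplicative noise.} Let $y=\mathbf 1_{\{\bx=\pm\bs\}}\,\varepsilon$, where $\varepsilon$ is standard normal. $\blacktriangleleft$

\begin{theorem}\label{thm:lower}
Let $m\ge16$. Both examples satisfy {\bf (H)}, and the following bounds hold.
\begin{description}
\item[(i)] In Example A, $\ \MSE{testing}\ge c\,\kappa\log m\cdot\MSE{pen}$ and $\ \MSE{testing}\ge c\,\kappa^2\log m\cdot\MSE{char}$.
\item[(ii)] In Example C, $\ \MSE{noise}\ge c\,\kappa\log m\cdot\E|\bn|^2$.
\end{description}
\end{theorem}

Both branches of~\eqref{upper} are therefore sharp, even for linear models with normal and homoscedastic residuals. Letting $R\to\infty$ also shows that the second moment hypothesis of~\cite{GO} does not by itself bound either ratio.

\subsection{The roles of homoscedasticity and independence}

Homoscedasticity does make a difference in the part of the error caused by the training noise.

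\begin{corollary}\label{cor:noise}
Let $m\ge16$, and consider the supremum of $\MSE{noise}/\E|\bn|^2$ over the laws with $\E|\bn|^2>0$ that satisfy {\bf (H)}.
\begin{description}
\item[(i)] The supremum lies between $c\,\kappa\log m$ and $C\kappa\log m$.
\item[(ii)] Restricted to conditionally homoscedastic laws, it is at most $\kappa/4$, and it is at least $c\,\kappa$ if $p\ge N$.
\end{description}
\end{corollary}

\begin{remark}\normalfont
The leave-one-out bound only needs the training points and the testing point to be exchangeable, and in that generality its square cannot be removed. Take $\lambda N=1$ and $d=\lfloor m/2\rfloor$, with $m\ge16$. Give independent signs and a uniformly random order to $\bs,\sqrt\kappa\,\be_1,\dots,\sqrt\kappa\,\be_d$ and $N-d$ zero vectors. Put $y=\be_0^\top\bx$, so that $\MSE{pen}\le1/N$, and test on the last point. With probability $d/(N+1)$ that point is some $\pm\sqrt\kappa\,\be_j$, and by~\eqref{coef} below the squared error is then at least $\kappa/26^2$. Hence $\MSE{testing}\ge c\,\kappa m\cdot\MSE{pen}$. Theorem~\ref{thm:upper} thus depends on independence in an essential way.
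\end{remark}

\section{Appendices}
\label{sec:app}

We use two known tail bounds. For vectors $v_i$ with $\sum_i|v_i|^2\le v$, symmetric matrices $T_i$ of order $d_0$ with $\sum_iT_i^2\preceq v\I$, and $u>0$,
\begin{equation}\label{tails}
\Prob\Big(\Big|\sum_i\sigma_iv_i\Big|\ge u\Big)\le2e^{-u^2/(2v)},\qquad
\Prob\Big(\lambda_{\max}\Big(\sum_i\sigma_iT_i\Big)\ge u\Big)\le d_0\,e^{-u^2/(2v)};
\end{equation}
see~\cite[Theorem 3.5]{Pi} and~\cite[Theorem 4.1]{Tr}.

Let $\partial_if:=\frac12(f|_{\sigma_i=1}-f|_{\sigma_i=-1})$. Weights satisfy $|\partial_i\phi|\le\omega_i/2$. If $f$ and $g$ are scalar and $g$ does not depend on $\sigma_i$, then averaging over $\sigma_i$ gives
\begin{equation}\label{parts}
\E[\sigma_if^2g]=2\,\E[f\,(\partial_if)\,g].
\end{equation}
For any $\ell$-system we have $|a_j|\le1$, $\sum_j(a_j^\top v)^2\le|v|^2$, $|\sum_js_ja_j|^2\le\sum_js_j^2$, and $-\I\preceq W_I\preceq\I$.

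\subsection{Proof of Lemma~\ref{lem:local}}

By homogeneity, assume that $\|\phi\|\le1$ and that $\phi$ has weights with $\E\sum_i\omega_i^2\le k^2$. Put $f_j:=a_j^\top\phi$ and $c_{ij}:=a_i^\top a_j$. Then $\sum_j\E f_j^2\le1$ and $\sum_ic_{ij}^2\le\ell\le1$. Let
\[
J(j):=\{i\in I:\ |c_{ij}|>k^{-3}\}.
\]
Each $J(j)$ has at most $k^6$ elements. Since $c_{ij}=c_{ji}$, each $i$ belongs to at most $k^6$ of these sets. Write
\[
W_Ia_j=u_j+v_j,\qquad u_j:=\sum_{i\in J(j)}\sigma_ic_{ij}a_i,\qquad v_j:=\sum_{i\in I\setminus J(j)}\sigma_ic_{ij}a_i .
\]
We have $|u_j|,|v_j|\le1$ and $\sum_i|c_{ij}a_i|^2\le\ell^2$.

\medskip

\noindent{\bf The large inner products.} This step is in the spirit of the hybrid argument of~\cite{BBBV}. By~\eqref{tails}, the event $\mathcal B_j:=\{|u_j|^2>32\ell^2\log k\}$ has probability at most $2k^{-16}$. Let $\sigma'$ be obtained from $\sigma$ by resampling the signs in $J(j)$. Then $\sigma'$ is uniform and independent of $\mathcal B_j$. Applying~\eqref{weights} at the point $\sigma'$ gives
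\[
f_j(\sigma)^2\le2f_j(\sigma')^2+2k^6\sum_{i\in J(j)}\omega_i(\sigma')^2 .
\]
Hence $\sum_j\E[f_j^2\mathbf 1_{\mathcal B_j}]\le2k^{-16}(2+2k^{14})\le8k^{-2}\le8\ell^2$, and therefore
\[
\sum_j\E[f_j^2|u_j|^2]\le32\ell^2\log k+8\ell^2 .
\]

\noindent{\bf The small inner products.} For $i\in I\setminus J(j)$, let $g_{ij}:=c_{ij}\,a_i^\top(v_j-\sigma_ic_{ij}a_i)$, and let $g_{ij}:=0$ for the other $i$. The function $g_{ij}$ does not depend on $\sigma_i$, and
\[
|v_j|^2\le\ell^2+\sum_i\sigma_ig_{ij},\qquad \Big(\sum_ig_{ij}^2\Big)^{1/2}\le k^{-3}(|v_j|+1)\le2k^{-3}.
\]
Moreover, $\sum_{i,j}\E(\partial_if_j)^2\le\sum_i\E|\partial_i\phi|^2\le k^2/4$. By~\eqref{parts} and the Cauchy--Schwarz inequality,
\[
\sum_j\E[f_j^2|v_j|^2]\le\ell^2+2\sum_{i,j}\E[f_jg_{ij}\,\partial_if_j]\le\ell^2+2\cdot2k^{-3}\cdot\frac k2\le3\ell^2 .
\]
The two estimates prove the lemma. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:khin}}

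Fix $n$ and $p$. Let $\Gamma$ be the least constant that can replace $C$ in~\eqref{khin} for all $\ell>0$, all $\ell$-systems, all admissible $k$, and all $\phi$. It is finite, since the operator norm of $W$ is at most $\min\{1,n\ell\}\le\sqrt{n\ell}$. Let $L\ge3$ be an absolute constant to be chosen at the end; the constants $C$ below do not depend on it. We suppose that $\Gamma\ge L^4$ and show that~\eqref{khin} then holds with $\Gamma/2$. This contradiction proves that $\Gamma<L^4$.

\medskip

\noindent{\bf Step 1: two observations.} First,
\begin{equation}\label{closure}
[W_I\chi]\le[\chi]+2\|\chi\|\qquad\text{for every map }\chi .
\end{equation}
Indeed, the increment of $W_I\chi$ from $\sigma$ to $\sigma'$ is
\[
W_I(\sigma')\big(\chi(\sigma')-\chi(\sigma)\big)+\big(W_I(\sigma')-W_I(\sigma)\big)\chi(\sigma).
\]
So if $\omega_j$ are weights for $\chi$, then $\omega_j+2|a_j^\top\chi|$ are weights for $W_I\chi$.

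Second, let $(b_j)_{j\notin I}$ be an $\ell'$-system and let $\Pi$ be an orthogonal projection, both depending only on the signs in $I$. For $U=\sum_{j\notin I}\sigma_jb_jb_j^\top$ and $k'\ge\max\{3,1/\ell'\}$,
\begin{equation}\label{cond}
\|U\Pi\chi\|\le\Gamma\sqrt{\ell'\log k'}\,\big(\|\chi\|+[\chi]/k'\big).
\end{equation}
To see this, freeze the signs in $I$. The weights of $\chi$ restrict to weights for $\Pi\chi$ in the other signs. Apply the definition of $\Gamma$, with $b_j=0$ for $j\in I$, and then Minkowski's inequality in the frozen signs.

\medskip

\noindent{\bf Step 2: passing to the cube of $W$.} If $\ell>1$, then~\eqref{khin} holds with constant $1\le\Gamma/2$. So let $\ell\le1$ and $\|\phi\|+[\phi]/k=1$. Put
\[
\rho:=\Gamma\sqrt{\ell\log k}\ge1/k,\qquad \psi:=W\phi/\rho .
\]
We must show that $\|W\phi\|\le\rho/2$. By the definition of $\Gamma$ and~\eqref{closure}, both $\chi=\phi$ and $\chi=\psi$ satisfy $\|\chi\|\le1$ and $[\chi]\le k^3$. Applying the same two facts again, with $k^3$ in place of $k$, gives $\|W_I\chi\|\le4\rho$ and $[W_I\chi]\le k^4$. Thus, for every $I$,
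\begin{equation}\label{size}
\|W_I\chi\|+[W_I\chi]/k^5\le5\rho,\qquad\chi\in\{\phi,\psi\}.
\end{equation}
Since $\|W\phi\|^2=\langle\phi,W^2\phi\rangle\le\|W^2\phi\|$, we also have
\begin{equation}\label{fourth}
\|W\phi\|^4\le\|W^2\phi\|^2=\rho\,\langle\psi,W^3\phi\rangle .
\end{equation}

We decouple by means of a uniformly random subset $I$, a standard device~\cite{BT}. Let $A_j:=a_ja_j^\top$ and $Q:=\sum_jA_j^2\preceq\ell\,\I$. Then
\begin{equation}\label{decouple}
W^3=8\,\E_I[W_IW_{I^c}W_I]+QW+WQ-\sum_jA_jWA_j .
\end{equation}
To check this, count the occurrences of $\sigma_i\sigma_j\sigma_lA_iA_jA_l$ on the right. The first term counts it once if $i,j,l$ are distinct, twice if $i=l\ne j$, and not at all otherwise. The other terms contribute $\mathbf 1_{i=j}+\mathbf 1_{j=l}-\mathbf 1_{i=l}$. The total is always one.

By~\eqref{size}, $|\langle\psi,(QW+WQ)\phi\rangle|\le10\ell\rho\le10\rho^3/\Gamma^2$. By Lemma~\ref{lem:local},
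\[
\Big|\Big\langle\psi,\sum_jA_jWA_j\phi\Big\rangle\Big|\le\sqrt\ell\;\E\sum_j|a_j^\top\psi|\,|Wa_j|\,|a_j^\top\phi|\le C\ell^{3/2}\sqrt{\log k}\le C\rho^3/\Gamma^3 .
\]

\noindent{\bf Step 3: the decoupled term.} Fix $I$, and put $\phi':=W_I\phi$ and $\psi':=W_I\psi$. Call $j\notin I$ \emph{short} if $|W_Ia_j|\le\theta:=\sqrt\ell\,\rho/L^2$, and \emph{long} otherwise. Write $W_{I^c}=U_1+U_2$, where $U_1$ is the sum over the short indices and $U_2$ the sum over the long ones. Define two spectral projections:
\[
\Pi_1:=\mathbf 1\{|W_I|\ge\rho/L\},\qquad \Pi_2:=\mathbf 1\{V\le L^{-2}\},\quad\text{where }V:=\sum_{j\ {\rm long}}A_j .
\]
These projections and the set of long indices depend only on the signs in $I$. We claim that, for $s=1,2$,
\begin{align}
\|U_s\phi'\|+\|U_s\Pi_s\psi'\|&\le C\rho^2\sqrt{\log L},\label{c1}\\
\|\Pi_sU_s\Pi_s\phi'\|&\le C\rho^2\sqrt{\log L}/L,\label{c2}\\
\|(\I-\Pi_s)\phi'\|+\|(\I-\Pi_s)\psi'\|&\le C\rho/L.\label{c3}
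\end{align}
Use~\eqref{cond} and~\eqref{size} with $k'=L^2k^5$, for which $\log k'\le7\log L\log k$. With $\ell'=\ell$ they give~\eqref{c1}.

For short $j$ we have $|\Pi_1a_j|\le(L/\rho)|W_Ia_j|\le\sqrt\ell/L$. So the vectors $\Pi_1a_j$, $j$ short, form an $(\ell/L^2)$-system, whose Rademacher sum is $\Pi_1U_1\Pi_1$. Since $L^2\Pi_2V\Pi_2\preceq\I$, the vectors $L\Pi_2a_j$, $j$ long, form an $L^2\ell$-system, whose Rademacher sum is $L^2\Pi_2U_2\Pi_2$. In both cases~\eqref{cond} gives~\eqref{c2}.

For $s=1$, \eqref{c3} holds because $(\I-\Pi_1)W_I$ has operator norm at most $\rho/L$. For $s=2$, we use $\I-\Pi_2\preceq L^2V$, then Lemma~\ref{lem:local} with $k^5$ in place of $k$, and~\eqref{size}. For $\chi'\in\{\phi',\psi'\}$ this gives
\[
\|(\I-\Pi_2)\chi'\|^2\le\frac{L^2}{\theta^2}\,\E\sum_j(a_j^\top\chi')^2|W_Ia_j|^2\le CL^6\ell\log k=\frac{CL^6\rho^2}{\Gamma^2}\le\frac{C\rho^2}{L^2}.
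\]
The claim is proved. Together with $\|\psi'\|\le5\rho$, it yields
\[
\langle\psi',U_s\phi'\rangle=\langle\psi',\Pi_sU_s\Pi_s\phi'\rangle+\langle(\I-\Pi_s)\psi',U_s\phi'\rangle+\langle U_s\Pi_s\psi',(\I-\Pi_s)\phi'\rangle\le C\rho^3\frac{\sqrt{\log L}}L .
\]
Sum over $s$, average over $I$, and use~\eqref{fourth} and~\eqref{decouple}. We obtain $\|W\phi\|^4\le C\rho^4\sqrt{\log L}/L$. This is at most $(\rho/2)^4$ when the absolute constant $L$ is large enough. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}

\noindent{\bf Step 1: normalization.} The errors and the penalty are sums over the $q$ responses, and a sum of minima is at most the minimum of the sums. We may therefore take $q=1$.

The estimator $\widehat B_\lambda$ is the slope of a ridge regression with an unpenalized intercept. Given the training sample, $y-\widehat B_\lambda^\top\bx$ is centered, so adding the fitted intercept to the prediction can only increase the testing error. We bound the error with the intercept included. Put
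\[
\kappa_+:=\max\{\kappa,1\},\qquad K:=6\kappa_+,\qquad x:=\sqrt3\,\big(\bx/\sqrt{\lambda N},\ \sqrt{\kappa_+}\big)\in\mathbb R^{p+1},\qquad P:={\rm diag}(3,\dots,3,0).
\]
The fitted prediction is $\hat b^\top x$, where $\hat b$ minimizes
\[
F(b):=\sum_i(y_i-b^\top x_i)^2+b^\top Pb .
\]
For $b=(\beta,\gamma)$ we have $|\gamma|\le|b^\top x|/\sqrt3+|\beta|$, and so $|b|^2\le(b^\top x)^2+3|\beta|^2$. Let $b_*:=(\sqrt{\lambda N/3}\,B_\lambda,0)$ and $r:=y-b_*^\top x=y-B_\lambda^\top\bx$. Since $\E[\bx r]=\lambda B_\lambda$ and $\E r=0$, we obtain
\begin{equation}\label{basic}
|x|^2\le K,\qquad xx^\top+P\succeq\I,\qquad Pb_*=N\E[xr],\qquad b_*^\top Pb_*=\lambda N|B_\lambda|^2 .
\end{equation}
Only these properties are used below. They also hold for the uncentered estimator, with $x=\bx/\sqrt{\lambda N}$, $P=\I$, and $b_*=\sqrt{\lambda N}B_\lambda$.

Let $\Delta:=\hat b-b_*$, let $(x_0,y_0)$ be an independent observation, and put
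\[
\Lambda:=N\big(\E r^2+\min\{\lambda|B_\lambda|^2,\ K\E r^2\}\big),\qquad d_0:=\min\{p+1,2N\}.
\]
As $\MSE{testing}\le2\E r^2+2\E(x_0^\top\Delta)^2$ and $\E r^2=\MSE{char}$, it suffices to prove that
\begin{equation}\label{goal}
N\,\E(x_0^\top\Delta)^2\le CK\Lambda\,\min\{\log K,\ \log(2d_0)\}.
\end{equation}

\noindent{\bf Step 2: in-sample bounds.} For any nonempty set of observations, $H:=\sum_ix_ix_i^\top+P\succeq\I$. The corresponding fit satisfies $\Delta^\top H\Delta=F(b_*)-F(\hat b)$ and $H\Delta=\zeta:=\sum_ix_ir_i-Pb_*$. Hence
\begin{equation}\label{path}
\Delta^\top H\Delta\le\min\{F(b_*),|\zeta|^2\}.
\end{equation}
With $n\in\{N,N+1\}$ observations, \eqref{basic} gives $\E F(b_*)=n\E r^2+\lambda N|B_\lambda|^2$ and
\[
\E|\zeta|^2=n\,\E|xr-\E[xr]|^2+(n-N)^2|\E[xr]|^2\le nK\E r^2 .
\]
For both sample sizes it follows that
\begin{equation}\label{insample}
\E[\Delta^\top H\Delta]\le\min\{\E F(b_*),\E|\zeta|^2\}\le2\Lambda,\qquad \E\sum_i(y_i-\hat b^\top x_i)^2\le8\Lambda .
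\end{equation}

\noindent{\bf Step 3: leaving out one or two points.} Let $\hat b$ and $H$ refer to the observations $1,\dots,N$. Let $\hat b^-$ be the fit on the observations $2,\dots,N$, and put $g:=\hat b-\hat b^-$. We claim that
\begin{equation}\label{loo}
\E(y_0-\hat b^\top x_0)^2\le\frac{CK^2\Lambda}N,\qquad \E[g^\top Hg]\le\frac{CK^2\Lambda}N,\qquad \E(x_0^\top g)^2\le\frac{CK^4\Lambda}{N^2}.
\end{equation}
The argument for the first bound is that of~\cite{Zh}.

Let $\hat b^+$ be the fit on the observations $0,\dots,N$, with residuals $e_i$. By exchangeability and~\eqref{insample}, $\E e_i^2\le8\Lambda/N$. With $H^-:=H-x_1x_1^\top\succeq\I$, the normal equations give
\[
\hat b^+-\hat b=H^{-1}x_0e_0,\qquad \hat b^+-\hat b^-=(H^-)^{-1}(x_0e_0+x_1e_1),\qquad g=H^{-1}x_1(y_1-x_1^\top\hat b^-).
\]
Hence $|y_0-\hat b^\top x_0|\le(1+K)|e_0|$ and $|y_1-x_1^\top\hat b^-|\le(1+K)(|e_0|+|e_1|)$. As $x_1^\top H^{-1}x_1\le1$, the first two bounds follow.

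For the third, let $G_{ij}:=x_i^\top(H+x_0x_0^\top)^{-1}x_j$ for $0\le i,j\le N$. Then $0\preceq G\preceq\I$, so $\sum_jG_{0j}^2\le1$. The Sherman--Morrison formula gives $x_0^\top H^{-1}x_1=(1+x_0^\top H^{-1}x_0)G_{01}$. By exchangeability,
\[
\E(x_0^\top g)^2\le4(1+K)^4\,\E[G_{01}^2e_0^2]=\frac{4(1+K)^4}N\,\E\Big[e_0^2\sum_{j=1}^NG_{0j}^2\Big]\le\frac{CK^4\Lambda}{N^2}.
\]

\noindent{\bf Step 4: symmetrization.} Draw $2N$ independent observations $(x_i^\pm,y_i^\pm)$ and independent signs $\sigma_1,\dots,\sigma_N$. Train on the points $(x_i^{\sigma_i},y_i^{\sigma_i})$. The other $N$ points form an independent testing sample. For $t\ge1$, put
\[
S(\sigma):=\sum_ix_i^{\sigma_i}(x_i^{\sigma_i})^\top,\qquad M:=S(\sigma)+S(-\sigma)+tK\I,\qquad a_i^\pm:=M^{-1/2}x_i^\pm,\qquad \phi(\sigma):=M^{1/2}\Delta(\sigma).
\]
The matrix $M$ does not depend on $\sigma$. The $2N$ vectors $a_i^\pm$ form a $(1/t)$-system, and so does each of the families $(a_i^+)$ and $(a_i^-)$. With $W^\pm:=\sum_i\sigma_ia_i^\pm(a_i^\pm)^\top$, we have
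\begin{equation}\label{energy}
|\phi|^2=2\Delta^\top S(\sigma)\Delta+tK|\Delta|^2+\phi^\top(W^--W^+)\phi\le2tK\,\Delta^\top H\Delta+\phi^\top(W^--W^+)\phi .
\end{equation}
Let $\Phi^2:=\E|\phi|^2$, where the expectation is over both data and signs. It is finite because $M$ is bounded, and
\begin{equation}\label{ghost}
N\,\E(x_0^\top\Delta)^2=\E[\Delta^\top S(-\sigma)\Delta]\le\Phi^2 .
\end{equation}

\noindent{\bf Step 5: the bound with $\log K$.} Let $\Pi:=\mathbf 1\{M\le K^5\}$, and split $\phi$ into $\phi_{\rm lo}:=\Pi\phi$ and $\phi_{\rm hi}:=(\I-\Pi)\phi$. Let $W$ be either of $W^\pm$, with vectors $a_i$. Then
\begin{equation}\label{split}
\phi^\top W\phi=(\phi+\phi_{\rm hi})^\top W\phi_{\rm lo}+\phi_{\rm hi}^\top W\phi_{\rm hi}.
\end{equation}

For the first term, put $e_i^\pm:=y_i^\pm-\hat b(\sigma)^\top x_i^\pm$. The normal equations give
\[
\hat b(\sigma')-\hat b(\sigma)=H(\sigma')^{-1}\sum_{i:\ \sigma_i'\ne\sigma_i}\big(x_i^{\sigma_i'}e_i^{\sigma_i'}-x_i^{\sigma_i}e_i^{\sigma_i}\big).
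\]
The matrix $\Pi M^{1/2}$ has operator norm at most $K^{5/2}$. So, given the data, $\omega_i:=K^3(|e_i^+|+|e_i^-|)$ are weights for $\phi_{\rm lo}$. By~\eqref{insample} and~\eqref{loo}, $\E\sum_i\omega_i^2\le CK^8\Lambda$. Apply Theorem~\ref{thm:khin} conditionally on the data, with $\ell=1/t$ and $k=tK^4$, and then Minkowski's inequality. This gives
\begin{equation}\label{low}
\big(\E|W\phi_{\rm lo}|^2\big)^{1/2}\le C\sqrt{\frac{\log(tK)}t}\,\big(\Phi+\sqrt\Lambda\big).
\end{equation}

For the second term, let $g_i$ be $\hat b(\sigma)$ minus the fit without the $i$th training point. The latter fit does not depend on $\sigma_i$, so $\partial_i\phi=M^{1/2}\partial_ig_i$. By~\eqref{loo},
\[
\E|\partial_i\phi|^2\le\E[g_i^\top Mg_i]\le(1+tK)\,\E[g^\top Hg]+N\,\E(x_0^\top g)^2\le CtK^4\Lambda/N .
\]
Put $f_i:=a_i^\top\phi_{\rm hi}$. Then $\sum_i\E f_i^2\le\Phi^2$. Since $|(\I-\Pi)a_i|^2\le K^{-4}$, we also have $\sum_i\E(\partial_if_i)^2\le Ct\Lambda$. By~\eqref{parts},
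\begin{equation}\label{high}
\big|\E[\phi_{\rm hi}^\top W\phi_{\rm hi}]\big|=2\Big|\sum_i\E[f_i\,\partial_if_i]\Big|\le C\Phi\sqrt{t\Lambda}.
\end{equation}

Take expectations in~\eqref{energy} and insert~\eqref{insample} and~\eqref{split}--\eqref{high}:
\[
\Phi^2\le4tK\Lambda+C\sqrt{\frac{\log(tK)}t}\;\Phi\big(\Phi+\sqrt\Lambda\big)+C\Phi\sqrt{t\Lambda}.
\]
Choose $t=C_1\log K$, with $C_1$ an absolute constant so large that the coefficient of $\Phi(\Phi+\sqrt\Lambda)$ is at most $1/2$ for all $K\ge6$. Solving the quadratic inequality gives $\Phi^2\le CK\Lambda\log K$. By~\eqref{ghost}, this is the first bound in~\eqref{goal}.

\medskip

\noindent{\bf Step 6: the bound with $\log(2d_0)$.} This is the usual matrix concentration argument. Condition on the data. The matrices $T_i:=a_i^-(a_i^-)^\top-a_i^+(a_i^+)^\top$ are supported on a common subspace of dimension at most $d_0$, and $\sum_iT_i^2\preceq(2/t)\I$. Let $\tau(\sigma)$ be the least integer $t\ge1$ for which $W^--W^+\preceq\frac12\I$. By~\eqref{tails}, $\Prob_\sigma(\tau>t)\le d_0e^{-t/16}$ for every integer $t\ge1$. Hence $(\E_\sigma\tau^2)^{1/2}\le C\log(2d_0)$. Using~\eqref{energy} with $t=\tau$, and then~\eqref{path},
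\[
\Delta^\top S(-\sigma)\Delta\le4K\tau\min\{F(b_*),|\zeta|^2\}.
\]
We have $F(b_*)\le2\E_\sigma F(b_*)$ for every $\sigma$. As $\zeta$ is affine in $\sigma$, expanding the fourth power gives $\E_\sigma|\zeta|^4\le3(\E_\sigma|\zeta|^2)^2$. The Cauchy--Schwarz inequality now yields
\[
\E_\sigma[\Delta^\top S(-\sigma)\Delta]\le CK\log(2d_0)\min\{\E_\sigma F(b_*),\E_\sigma|\zeta|^2\}.
\]
Averaging over the data and using~\eqref{insample} and~\eqref{ghost} completes the proof of~\eqref{goal}. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

We have $d\ge1$, $d+1\le\min\{\kappa,p\}$, $N\ge16d^2$, and $\log(2d)\le d$. Consequently
\[
\frac{\log(2d)}{2(N-1)}\le\pi\le\frac{\log(2d)}{N-1},\qquad d\pi\le\frac{d^2}{N-1}<1 .
\]
The law of $\bx$ is thus well defined, and {\bf (H)} holds. For $j\ge1$, $\Prob(\bx=\pm\sqrt\kappa\,\be_j)\ge\log(2d)/(3N)$. Since $2d\ge\max\{2,\sqrt m/4\}$, we also have $\log(2d)\ge\frac16\log m$.

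\medskip

\noindent{\bf A missing direction.} For $j\in\{1,\dots,d\}$, let $\mathcal E_j$ be the event that the training covariates, up to sign, have the following properties:
\begin{enumerate}
\item[(a)] $\bs$ occurs exactly once and $\sqrt\kappa\,\be_0$ does not occur;
\item[(b)] $\sqrt\kappa\,\be_j$ does not occur;
\item[(c)] every $\sqrt\kappa\,\be_l$ with $l\in\{1,\dots,d\}\setminus\{j\}$ occurs, and the zero vector occurs at least $d$ times.
\end{enumerate}
Property (a) has probability $(1-2/N)^{N-1}\ge1/9$. Given (a), property (b) has probability $(1-\pi)^{N-1}=1/(2d)$.

Given (a) and (b), the other $N-1$ covariates are independent, and each remaining direction has probability $\pi/(1-\pi)\ge\pi$. The probability that one of these directions is missed is therefore at most $1/2$. The expected number of nonzero vectors among the $N-1$ is at most $(N-1)d\pi\le d^2$. Having fewer than $d$ zeros requires more than $14d^2$ nonzero vectors, which has probability at most $1/14$. Hence $\Prob(\mathcal E_j)\ge c/d$.

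\medskip

\noindent{\bf The fitted coefficient.} Consider Example C, or Example A without noise. On $\mathcal E_j$, all responses vanish except the response $y_*$ at the point $\bx_*=\pm\bs$. The slope $B$ and the intercept $b_0$ minimize
\[
(y_*-B^\top\bx_*-b_0)^2+\mathcal Q(B,b_0),\qquad \mathcal Q(B,b_0):=\sum_{i\ne*}(B^\top\bx_i+b_0)^2+|B|^2 .
\]
By the Sherman--Morrison formula, the residual at $\bx_*$ is $y_*/(1+h)$, where
\[
h:=\max\{(B^\top\bx_*+b_0)^2:\ \mathcal Q(B,b_0)\le1\}.
\]
Suppose that $\mathcal Q(B,b_0)\le1$ and write $B_l:=\be_l^\top B$. The penalty gives $|B_0|,|B_j|\le1$. The zero covariates give $|b_0|\le d^{-1/2}$. Choosing one observation in each of the other directions gives
\[
\sqrt\kappa\sum_{1\le l\le d,\ l\ne j}|B_l|\le\sqrt d+d|b_0|\le2\sqrt d\le2\sqrt\kappa .
\]
So $|B^\top\bx_*+b_0|\le5$, and $h\le25$. The point $\bx_*$ is the only one with a nonzero $j$th coordinate. The normal equation for that coordinate therefore says that $\be_j^\top\widehat B_\lambda$ equals the residual at $\bx_*$, up to sign. Thus
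\begin{equation}\label{coef}
|\be_j^\top\widehat B_\lambda|\ge|y_*|/26\qquad\text{on }\mathcal E_j .
\end{equation}
This used only (a)--(c) and $d\le\kappa$. For the uncentered estimator, set $b_0=0$ throughout.

\medskip

\noindent{\bf Conclusion.} In both cases $\E[y_*^2\mid X]=1$ on $\mathcal E_j$, so $\E(\be_j^\top\widehat B_\lambda)^2\ge c/d$. The additive noise of Example A can only increase this expectation, since the estimator is linear in $Y$. In both examples $\E[y\mid\bx]$ vanishes at $\pm\sqrt\kappa\,\be_j$ for $j\ge1$. Hence
\[
\E\big(\E[y\mid\bx]-\widehat B_\lambda^\top\bx\big)^2\ge\sum_{j=1}^d\frac{\kappa\log(2d)}{3N}\,\E(\be_j^\top\widehat B_\lambda)^2\ge\frac{c\,\kappa\log m}N .
\]
In Example C the left side is $\MSE{noise}$ and $\E|\bn|^2=1/N$. This proves {\bf (ii)}.

In Example A the left side is at most $\MSE{testing}$. Since $\lambda=1/N$ and $\Sigma_\bx\succeq(\kappa/N)\be_0\be_0^\top$,
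\[
\MSE{char}=\E\varepsilon^2+\lambda^2\be_0^\top\Sigma_\bx(\Sigma_\bx+\lambda\I)^{-2}\be_0\le\E\varepsilon^2+\lambda^2\be_0^\top(\Sigma_\bx+\lambda\I)^{-1}\be_0\le\frac2{\kappa N}.
\]
Also $|B_\lambda|\le1$, so $\MSE{pen}\le2/N$. This proves {\bf (i)}. $\blacksquare$

\subsection{Proof of Corollary~\ref{cor:noise}}

{\bf Part (i).} For the response $\bn$, the ridge regression matrix is zero and the characteristic error is $\E|\bn|^2$. Theorem~\ref{thm:upper} gives the upper bound, and Theorem~\ref{thm:lower}\,{\bf (ii)} gives the lower bound. For $q>1$, here and below, repeat the scalar response $q$ times.

\medskip

\noindent{\bf Part (ii).} Normalize $\lambda N=1$, and let $\varphi(u):=u/(1+u)^2\le1/4$. Under homoscedasticity, conditioning on $X$ gives
\[
\MSE{noise}=\E|\bn|^2\cdot\E\,{\rm trace}\big(\Sigma_\bx\,\varphi(XA_NX^\top)\big),
\]
which is the average of the noise term in~\cite[Theorem 3.3]{GO}. As ${\rm trace}(\Sigma_\bx)\le\kappa$, the upper bound follows.

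For the lower bound, let $p\ge N$. Take $\bx$ uniform on the $4N$ vectors $\pm\be_j$ and $\pm\sqrt\kappa\,\be_j$, $1\le j\le N$, and take an independent standard normal response. On the span of these vectors, $\Sigma_\bx=\frac{1+\kappa}{2N}\I$. Let $\nu$ be the number of observations of unit length whose index $j$ occurs only once in the sample. Then $\E\nu=\frac N2(1-1/N)^{N-1}\ge N/(2e)$.

The diagonal matrix $XX^\top$ has the eigenvalue $1$ with multiplicity at least $\nu$. The matrix $XA_NX^\top$ differs from it by rank at most one, so it has that eigenvalue with multiplicity at least $\nu-1$. Since $\varphi(1)=1/4$ and $N\ge16$,
\[
\frac{\MSE{noise}}{\E|\bn|^2}\ge\frac{\kappa}{8N}\Big(\frac N{2e}-1\Big)\ge c\,\kappa .\qquad\blacksquare
\]

\end{document}
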